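# Differential Dynamic Programming for Nonlinear Dynamic Games: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di and Lamperski extended differential dynamic programming to non-zero-sum dynamic games. They stated that it converges locally, at a quadratic rate, to any strict open-loop Nash equilibrium with an invertible Jacobian. That statement is false: it fails for a two-stage linear-quadratic game. This paper gives a short proof of two corrected statements for games with $C^2$ dynamics and costs. The first keeps the original hypotheses and conclusion and repairs the algorithm, by deleting one term from the backward pass and merging nearly singular stages. The second keeps the algorithm and adds three hypotheses at the equilibrium: the stage games are nonsingular, each cost is stationary in all players' inputs, and each cost has a locally Lipschitz Hessian. Examples show that none of the three can be omitted. Both results rest on a backward induction with a single invariant.

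## I. INTRODUCTION

Differential dynamic programming (DDP) improves a trajectory by passing quadratic models of the value function backward in time [4]. For a single agent, its local convergence is quadratic. Di and Lamperski [1] formulated the method for several agents with different costs. Their main theorem asserts the same rate near a non-degenerate strict open-loop Nash equilibrium.

The aim of this paper is a simpler proof of that theorem. **The theorem is false as stated, so we do not prove it verbatim.** Section V gives counterexamples. We prove instead that it becomes true after either of two corrections:

- With no change to the hypotheses or the conclusion, it holds for a repaired algorithm. The repair deletes one term and merges stages whose static games are nearly singular.
- With no change to the algorithm, it holds when the stage games are nonsingular at the equilibrium and every cost has zero full gradient and a locally Lipschitz Hessian there. The proof in [1] already uses the first two of these properties, and the third follows from the sufficient smoothness condition given there.

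The argument of [1] builds an auxiliary game for the Newton step, solves it by a second recursion, and compares the two recursions through eighteen simultaneous estimates. Our argument uses no auxiliary game, no second recursion, and no convergence theorem for Newton's method. It propagates one estimate: the backward pass predicts the equilibrium costate to second order.

### A. Related Work

The comparison with Newton's method in [1] follows Murray and Yakowitz [5] and Dunn and Bertsekas [6]. The convergence claim is repeated in [2]. The later journal article [3], cited here from memory, associates open-loop equilibria with a stagewise Newton method and approximate feedback equilibria with DDP. We claim no priority for that distinction.

For one agent, Shoemaker and Liao [7] gave a proof based on the principle of optimality. The closest argument to ours is that of Xu, Gould and Shames [8, Proposition 1 and Theorem 3]. They use essentially the same costate invariant, followed by the same forward induction. They treat a single constrained agent, assume Lipschitz second derivatives of the data, modify the DDP Hessians, and verify the invariant by expanding matrix blocks. Here the verification is one application of the product rule, which covers several players, the unmodified Hessians, and the weaker smoothness assumption of [1].

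The difference between open-loop and feedback equilibria is classical [9], [10]. The term we delete is the one that separates their Riccati recursions in linear-quadratic games. Laine et al. [11] study the effect of neglecting policy curvature in feedback games, which is the mechanism behind the divergent example in Section V. Merging stages is an instance of block pivoting [12]. None of these results is used in our proofs.

### B. Paper Outline

Section II states the problem and the original claim. Section III presents the algorithm and its repair. Section IV proves convergence, Section V contains the counterexamples, and Section VI concludes. Two short proofs are placed in the appendix.

## II. DETERMINISTIC NONLINEAR DYNAMIC GAME PROBLEM

This section fixes the game, the solution concept, and the assumptions.

**Problem 1 (Nonlinear dynamic game).** *Player $n\in\{1,\dots,N\}$ chooses $u_{n,0},\dots,u_{n,T}$ to minimize*

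$$
J_n(u)=\sum_{k=0}^T c_{n,k}(x_k,u_k),\qquad x_{k+1}=f_k(x_k,u_k),\qquad x_0\text{ fixed}. \tag{1}
$$

Here $u_k=(u_{1,k},\dots,u_{N,k})$ and $u=(u_0,\dots,u_T)$. Tuples are column vectors, and input dimensions may depend on $k$. We write $z_k=(x_k,u_k)$ and regard $x_k$ and $z_k$ as functions of $u$. The symbol $D$ denotes a derivative. Since the algorithm evaluates second derivatives, $f_k$ and $c_{n,k}$ are $C^2$ throughout.

An input $u^\star$ is a *strict local open-loop Nash equilibrium* if each player's input sequence is a strict local minimizer of that player's cost when the other sequences are held fixed. Such an input solves the next problem.

**Problem 2 (Necessary conditions).** *Find a zero of $\mathcal J=(\mathcal J_0,\dots,\mathcal J_T)$, where*

$$
\mathcal J_k=\big(\nabla_{u_{1,k}}J_1,\dots,\nabla_{u_{N,k}}J_N\big). \tag{2}
$$

The smoothness and non-degeneracy assumptions of [1], together with these necessary conditions, are:

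**(H)** $\mathcal J(u^\star)=0$, the Jacobian $D\mathcal J$ is Lipschitz near $u^\star$, and $D\mathcal J(u^\star)$ is invertible.

An iteration $\bar u\mapsto u^+$ *converges quadratically near $u^\star$* if it is defined on a ball around $u^\star$ and satisfies there

$$
\|u^+-u^\star\|\le C\|\bar u-u^\star\|^2 . \tag{3}
$$

On a smaller ball each step then at least halves the error, so the iterates stay in that ball and converge.

**Claim ([1, Theorem 1]).** *If a strict local open-loop Nash equilibrium $u^\star$ satisfies (H), then DDP converges quadratically near $u^\star$.*

## III. DIFFERENTIAL DYNAMIC PROGRAMMING ALGORITHM

Subsection III-A writes the algorithm of [1] in terms of gradients and identifies the term to be deleted. Subsection III-B treats singular stages.

### A. Algorithm Overview

Let $\bar z_k$ be the trajectory of the current input $\bar u$. Write $\operatorname{lin}$ and $\operatorname{quad}$ for Taylor polynomials of degrees one and two. Starting from $\tilde V_{n,T+1}=0$, the backward pass of [1] sets

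$$
\tilde Q_{n,k}=\operatorname{quad}\big(c_{n,k}+\tilde V_{n,k+1}\circ f_k\big)_{\bar z_k},\qquad
\tilde V_{n,k}(x)=\tilde Q_{n,k}\big(x,\pi_k(x)\big). \tag{4}
$$

The affine policy $\pi_k$ is obtained by solving the stage equations $\nabla_{u_{n,k}}\tilde Q_{n,k}=0$, $n=1,\dots,N$, for $u_k$. Let $K_k=D\pi_k$.

Only the affine maps $q_{n,k}=\nabla\tilde Q_{n,k}$ and $v_{n,k}=\nabla\tilde V_{n,k}$ affect the policy. Let $q^{u_n}_{n,k}$ denote the rows of $q_{n,k}$ that belong to player $n$'s input. Differentiating (4) gives $v_{n,T+1}=0$ and the following recursion, with $\theta=1$:

$$
q_{n,k}=\operatorname{lin}\big(\nabla c_{n,k}+Df_k^\top\,(v_{n,k+1}\circ f_k)\big)_{\bar z_k}, \tag{5a}
$$

$$
r_k(x,w):=\big(q^{u_1}_{1,k},\dots,q^{u_N}_{N,k}\big)(x,w)=F_k\,\big(w-\pi_k(x)\big), \tag{5b}
$$

$$
v_{n,k}(x)=\begin{bmatrix}I&\theta K_k^\top\end{bmatrix}q_{n,k}\big(x,\pi_k(x)\big). \tag{5c}
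$$

The *pivot* $F_k=\partial r_k/\partial w$ is the matrix called $\tilde F_k$ in [1]. When it is invertible, (5b) defines $\pi_k$.

We also use (5) with $\theta=0$. This deletes the term through which a player anticipates the others' reactions to the state. An open-loop equilibrium involves no such reactions. For $\theta=0$ the affine maps $q_{n,k}$ and $v_{n,k}$ are defined by (5) and need not be gradients.

> **Algorithm 1: DDP($\theta$), for $\theta\in\{0,1\}$.** Choose $\bar u$ and repeat:
>
> **Backward pass.** Compute (5) for $k=T,\dots,0$.
>
> **Forward pass.** From $x_0^+=x_0$, set $u_k^+=\pi_k(x_k^+)$ and $x^+_{k+1}=f_k(x_k^+,u_k^+)$. Replace $\bar u$ by $u^+$.

Thus DDP(1) is exactly the algorithm of [1].

### B. Implementation Details

Call $u^\star$ *regular* for DDP($\theta$) if every pivot is invertible when $\bar u=u^\star$.

The coefficients in (5) are formed from the trajectory and the first two derivatives of the data by sums, products, and inversion of pivots. Hence, if $F_T,\dots,F_{k+1}$ are invertible at $u^\star$, everything computed up to and including $F_k$ is continuous in $\bar u$, and bounded, on a small closed ball around $u^\star$.

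Regularity does not follow from (H), as Section V shows. We therefore allow consecutive stages to be *merged*. Merging $k-1$ and $k$ produces one stage with input $(u_{k-1},u_k)$, whose dynamics and costs are

$$
f_k\big(f_{k-1}(x,u_{k-1}),u_k\big),\qquad
c_{n,k-1}(x,u_{k-1})+c_{n,k}\big(f_{k-1}(x,u_{k-1}),u_k\big).
$$

The result is another instance of Problem 1, with $C^2$ data and the same functions $J_n$.

Fix a threshold $\tau>0$. The *repaired algorithm* is DDP(0) with the following rule, applied afresh in each backward pass:

> While the current stage does not contain time $0$ and the smallest singular value of its pivot is below $\tau$, merge it with the preceding stage and recompute the pivot.

**Remark 1.** Near a point that is regular for DDP(0), no merging occurs if $\tau$ is small. The work per iteration is linear in $T$ as long as the merged stages have bounded length. In the extreme case where all stages merge, the step is a Newton step for $\mathcal J$.

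## IV. CONVERGENCE

The main result gives the two corrections of the Claim.

**Theorem 1.** *Let $u^\star$ satisfy (H).*

*(a) For every $\tau>0$, the repaired algorithm converges quadratically near $u^\star$.*

*(b) The original algorithm DDP(1) converges quadratically near $u^\star$ if, in addition:*

- *(B1) the full gradient $\nabla J_n(u^\star)$ vanishes for every $n$;*
- *(B2) the full Hessian $\nabla^2J_n$ is Lipschitz near $u^\star$ for every $n$;*
- *(B3) $u^\star$ is regular for DDP(1).*

Strictness of the equilibrium is not needed. Subsection IV-A introduces the costates, Subsection IV-B shows that the backward pass tracks them, and Subsection IV-C completes the proof.

### A. Costates and First-Order Predictions

Let $g_{n,k}(u)=\nabla_{u_k}J_n(u)$. Let $\lambda_{n,k}(u)$ be the gradient of the remaining cost $\sum_{j\ge k}c_{n,j}$ with respect to $x_k$, taken along the trajectory of $u$ with the inputs held fixed. The chain rule gives $\lambda_{n,T+1}=0$ and

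$$
(\lambda_{n,k},\,g_{n,k})=\nabla c_{n,k}(z_k)+Df_k(z_k)^\top\lambda_{n,k+1}. \tag{6}
$$

These are $C^1$ functions of $u$.

Let $\bar u$ lie in a small closed ball around $u^\star$, and let $d$ be a displacement with $\|d\|\le1$. For any $C^1$ function $h$ of $u$, define its first-order prediction

$$
\hat h=h(\bar u)+Dh(\bar u)\,d .
$$

Write $A\approx B$ if $\|A-B\|\le C\|d\|^2$, with one constant $C$ for all pairs $(\bar u,d)$ under consideration. The invariant of the proof is

$$
v_{n,k}(\hat x_k)\approx\hat\lambda_{n,k}\quad\text{for all }n. \tag{7}
$$

It holds at $k=T+1$, where both sides vanish.

### B. Closeness Lemmas

The first lemma carries the invariant through (5a).

**Lemma 1.** *Suppose $F_T,\dots,F_{k+1}$ are invertible at $u^\star$ and (7) holds at $k+1$. Then*

$$
q_{n,k}(\hat z_k)\approx(\hat\lambda_{n,k},\,\hat g_{n,k})\ \text{ for all }n,
\qquad\text{and hence}\qquad r_k(\hat z_k)\approx\hat{\mathcal J}_k .
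$$

*Proof.* Hold $\bar u$, and therefore the affine map $v_{n,k+1}$, fixed. Define two $C^1$ functions of $u$:

$$
M=Df_k(z_k)^\top,\qquad e=v_{n,k+1}(x_{k+1})-\lambda_{n,k+1}.
$$

By (6), the function linearized in (5a), evaluated at $z_k(u)$, equals $(\lambda_{n,k},g_{n,k})+Me$. Take first-order predictions of both sides. The chain rule on the left and the product rule on the right give the identity

$$
q_{n,k}(\hat z_k)=(\hat\lambda_{n,k},\hat g_{n,k})+\hat M\hat e-\big(DM(\bar u)d\big)\big(De(\bar u)d\big).
$$

Since $v_{n,k+1}$ is affine, $\hat e=v_{n,k+1}(\hat x_{k+1})-\hat\lambda_{n,k+1}\approx0$. The quantities $\hat M$, $DM(\bar u)$ and $De(\bar u)$ are bounded, so the last two terms are $O(\|d\|^2)$. Selecting each player's own input rows gives the statement about $r_k$. ∎

The second lemma applies the first with $d$ pointing to the equilibrium.

**Lemma 2.** *Let $u^\star$ satisfy (H) and be regular for DDP($\theta$). If $\theta=1$, assume also (B1) and (B2). Then DDP($\theta$) converges quadratically near $u^\star$.*

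*Proof.* By regularity, the step is defined near $u^\star$, and $F_k^{-1}$ and all coefficients in (5) are bounded there. Take $d=u^\star-\bar u$. Then $\hat u_k=u_k^\star$, and Taylor's theorem gives

$$
\hat x_k\approx x_k^\star,\qquad \hat{\mathcal J}_k\approx0,\qquad \theta\,\hat g_{n,k}\approx0 .
$$

These follow, in order, from the fact that $x_k$ is $C^2$ in $u$, from (H), and from (B1)–(B2) when $\theta=1$.

*Backward pass.* Suppose (7) holds at $k+1$. By (5b) and Lemma 1,

$$
F_k\big(u_k^\star-\pi_k(\hat x_k)\big)=r_k(\hat z_k)\approx\hat{\mathcal J}_k\approx0,
$$

and so

$$
\pi_k(\hat x_k)\approx u_k^\star. \tag{8}
$$

Thus $(\hat x_k,\pi_k(\hat x_k))\approx\hat z_k$. By (5c) and Lemma 1,

$$
v_{n,k}(\hat x_k)\approx\begin{bmatrix}I&\theta K_k^\top\end{bmatrix}q_{n,k}(\hat z_k)
\approx\hat\lambda_{n,k}+\theta K_k^\top\hat g_{n,k}\approx\hat\lambda_{n,k}.
$$

This is (7) at $k$. By induction, (8) holds at every stage.

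*Forward pass.* We have $x_0^+=x_0^\star$. If $x_k^+\approx x_k^\star$, then $x_k^+\approx\hat x_k$, and (8) gives

$$
u_k^+=\pi_k(x_k^+)\approx\pi_k(\hat x_k)\approx u_k^\star .
$$

Since $f_k$ is Lipschitz on bounded sets, $x_{k+1}^+\approx x_{k+1}^\star$. By induction $u^+\approx u^\star$, which is (3). ∎

The last lemma relates the pivots to the Jacobian. It is proved in Appendix A. Define the trailing blocks

$$
\mathcal H_k=\frac{\partial(\mathcal J_k,\dots,\mathcal J_T)}{\partial(u_k,\dots,u_T)}(u^\star),
\qquad\text{so that}\qquad \mathcal H_0=D\mathcal J(u^\star).
$$

**Lemma 3.** *Let $\theta=0$, $\mathcal J(u^\star)=0$ and $\bar u=u^\star$. If $F_T,\dots,F_{k+1}$ and $\mathcal H_k$ are invertible, then so is $F_k$.*

### C. Proof of Theorem 1

Part (b) is Lemma 2 with $\theta=1$.

For part (a), note that at each $\bar u$ the merging rule selects a partition of $\{0,\dots,T\}$ into intervals. The step taken is the DDP(0) step for the corresponding merged game. That game has the same costs $J_n$, so it satisfies (H).

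There are finitely many partitions. On a small enough ball around $u^\star$, every selected partition is therefore also selected along some sequence $\bar u^i\to u^\star$, possibly constant. Fix such a partition.

Along the sequence, every pivot except that of the stage containing time $0$ has smallest singular value at least $\tau$. Working backward from the final stage, continuity gives the same bound at $u^\star$ for each of these pivots in turn. Lemma 3 with $k=0$ shows that the remaining pivot is invertible too. Thus $u^\star$ is regular for the merged game, and Lemma 2 gives (3) for it.

Taking the smallest ball and the largest constant over these finitely many partitions proves (a). ∎

The same lemmas identify cases where less repair is needed. The proof is in Appendix B.

**Corollary 1.** *Assume (H). If every $\mathcal H_k$ is invertible, then DDP(0) converges quadratically near $u^\star$ without merging. Moreover, the Claim holds as stated when $N=1$. It also holds for two-player games with $c_{2,k}=-c_{1,k}$ in which each player's Hessian in its own inputs is positive definite at $u^\star$.*

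## V. COUNTEREXAMPLES

This section proves that a correction was necessary.

**Proposition 1.** *The Claim is false. It remains false if any two of (B1), (B2), (B3) are added to its hypotheses.*

All the examples have two players, $T=1$, scalar states and inputs, and

$$
x_0=0,\qquad x_1=x_0+u_{1,0},\qquad c_{n,0}=\tfrac12u_{n,0}^2 .
$$

Write $u=(u_{1,0},u_{2,0},u_{1,1},u_{2,1})=(a,y,p,b)$. Player 1 chooses $(a,p)$, player 2 chooses $(y,b)$, and $x_1=a$.

For the first two examples, take a polynomial $\phi$ with $\phi(0)=0$, a $C^2$ function $\psi$, and

$$
c_{1,1}=\tfrac12p^2+\psi(b),\qquad c_{2,1}=\tfrac12\big(b-\phi(x_1)\big)^2 .
$$

Then

$$
J_1=\tfrac12(a^2+p^2)+\psi(b),\qquad
J_2=\tfrac12y^2+\tfrac12\big(b-\phi(a)\big)^2,\qquad
\mathcal J=\big(a,\,y,\,p,\,b-\phi(a)\big).
$$

The unique open-loop equilibrium is $u^\star=0$. It is strict, and (H) holds because $\mathcal J$ is polynomial with $\det D\mathcal J=1$.

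At the last stage, DDP(1) has $F_1=I$ and selects

$$
p=0,\qquad b=\beta(x_1):=\phi(\bar a)+\phi'(\bar a)(x_1-\bar a).
$$

Hence $\tilde V_{1,1}=\operatorname{quad}(\psi)_{\bar b}\circ\beta$. The equations at stage $0$ are $y^+=0$ and

$$
a^++\phi'(\bar a)\Big[\psi'(\bar b)+\psi''(\bar b)\big(\beta(a^+)-\bar b\big)\Big]=0. \tag{9}
$$

**Example 1 (only (B1) fails).** Let $\psi(b)=b$. Then $F_0=F_1=I$ at every $\bar u$, and each stage model is strictly convex in its player's own input. Equation (9) becomes

$$
a^+=-\phi'(\bar a).
$$

For $\phi(x)=x$ the game is linear-quadratic. From every starting point, including $u^\star$ itself, DDP(1) moves in one step to $(-1,0,0,-1)$ and stays there. This disproves the Claim.

That limit is the trajectory of the feedback equilibrium, in which player 1 anticipates $b=\phi(a)$ and minimizes $\frac12a^2+\phi(a)$. However, reading the Claim as a statement about feedback equilibria does not rescue it. For $\phi(x)=x^2$, both kinds of equilibrium have the trajectory $u^\star=0$, and this is a fixed point of DDP(1). Yet $a^+=-2\bar a$, so the iterates diverge whenever $\bar a\ne0$.

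**Example 2 (only (B2) fails).** Let $\phi(x)=x$ and $\psi(b)=|b|^{5/2}$. At $u^\star$ both full gradients vanish and $F_0=F_1=I$. For $\bar b>0$, equation (9) gives

$$
b^+=a^+=\frac{5\,\bar b^{3/2}}{4+15\,\bar b^{1/2}} .
$$

The order of convergence is exactly $3/2$.

**Example 3 (only (B3) fails).** Take instead

$$
c_{1,1}=x_1b+\tfrac12(p-b)^2,\qquad c_{2,1}=\tfrac12(b-p-x_1)^2 .
$$

Both costs $J_n$ are quadratic forms, so (B1) and (B2) hold at $u^\star=0$. When the opponent plays zero, the costs are $\frac12(a^2+p^2)$ and $\frac12(y^2+b^2)$, so the equilibrium is strict. The linear map

$$
\mathcal J=(a+b,\ y,\ p-b,\ b-p-a)
$$

has trivial kernel, so (H) holds.

The last-stage equations are $p=b$ and $b=p+x_1$. They have no solution when $x_1\neq0$, and $F_1$ is singular at every $\bar u$. Without merging, the backward pass is undefined for both values of $\theta$. This completes the proof of Proposition 1. ∎

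**Remark 2.** The examples locate two errors among the preliminary facts in the appendix of [1]. The third fact asserts that $\nabla_{u_k}J_n(\bar u)=O(\|\bar u-u^\star\|)$. A Nash equilibrium gives this only for player $n$'s own inputs, and in Example 1 we have $\partial J_1/\partial b\equiv1$. The first fact, on which Lemma 1 of [1] rests, infers invertibility of the pivots from that of $D\mathcal J$. Example 3 contradicts it.

## VI. CONCLUSION

The convergence theorem of [1] fails as stated. Under its original hypotheses, its conclusion holds once the reaction term is deleted and nearly singular stages are merged. For the unmodified algorithm it holds under (B1)–(B3), none of which can be dropped. In both cases the quadratic rate comes from the single invariant (7).

We have not characterized all games on which the unmodified algorithm converges quadratically. Nor have we bounded the length of the merged stages, which determines the cost of an iteration when pivots are singular.

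## APPENDIX: REMAINING PROOFS

### A. Proof of Lemma 3

Suppose $F_kw=0$. Define an input direction $\xi$ by

$$
\xi_j=0\ \ (j<k),\qquad \xi_k=w,\qquad \xi_j=K_j\,Dx_j(u^\star)\,\xi\ \ (j>k).
$$

This is a valid forward recursion because $x_j$ depends only on earlier inputs. Take $d=t\xi$ with $t$ small. Then

$$
r_j(\hat z_j)=r_j(z_j^\star)\qquad\text{for all }j\ge k .
$$

For $j=k$ this holds because $\hat x_k=x_k^\star$ and $F_kw=0$. For $j>k$ it follows from (5b) and the definition of $\xi_j$.

Now proceed backward through $j=T,\dots,k$, supposing that (7) holds at $j+1$. Lemma 1 and $\mathcal J(u^\star)=0$ give

$$
r_j(z_j^\star)=t\,D\mathcal J_j(u^\star)\,\xi+O(t^2).
$$

The left side does not depend on $t$, so $r_j(z_j^\star)=0$ and $D\mathcal J_j(u^\star)\xi=0$. If $j>k$, then $r_j(\hat z_j)=0$ means $\hat u_j=\pi_j(\hat x_j)$. By (5c) with $\theta=0$ and Lemma 1,

$$
v_{n,j}(\hat x_j)=\begin{bmatrix}I&0\end{bmatrix}q_{n,j}(\hat z_j)\approx\hat\lambda_{n,j},
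$$

so the induction continues.

We conclude that $\mathcal H_k(\xi_k,\dots,\xi_T)=0$. Since $\mathcal H_k$ is invertible, $w=\xi_k=0$. ∎

### B. Proof of Corollary 1

If every $\mathcal H_k$ is invertible, Lemma 3 applied for $k=T,\dots,0$ shows that $u^\star$ is regular for DDP(0). Lemma 2 then gives the first assertion.

In both special cases, $D\mathcal J(u^\star)$ has positive definite symmetric part. For $N=1$ it is an invertible Hessian at a local minimum. In the zero-sum case the cross blocks cancel in the symmetric part, leaving the two players' own Hessians. Every principal block $\mathcal H_k$ inherits this property and is therefore invertible.

It remains to show that DDP(1) and DDP(0) coincide in these cases. We have $c_{n,k}=\alpha_nc_{1,k}$ with $\alpha_n=\pm1$. Backward induction in (5) gives $q_{n,k}=\alpha_nq_{1,k}$ and $v_{n,k}=\alpha_nv_{1,k}$. The equation $r_k(x,\pi_k(x))=0$ then says that all input rows of every $q_{n,k}(x,\pi_k(x))$ vanish. Hence the term multiplied by $\theta$ in (5c) is zero. ∎
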